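# Sharp Complexity Bounds for the Adam Family and a Threshold in the Second-Moment Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam and its variants converge on smooth non-convex problems if the first-order momentum is large and the adaptive factor of the step size stays in an interval $[c_l,c_u]$. The dimension-free guarantee of Guo et al. (2021) uses $O(\kappa^{5/2}\epsilon^{-4})$ stochastic gradients, where $\kappa=c_u/c_l$ grows like the reciprocal of Adam's stabilizer. We determine the exact dependence on $\kappa$. Under the same assumptions the complexity is $O(\kappa^2\epsilon^{-4})$, and no deterministic schedule of step sizes and momentum parameters does better for the whole family. If the adaptive factor grows slowly, as in AMSGrad, the complexity is $O(\kappa^{3/2}\epsilon^{-4})$. Both bounds are tight for Adam itself. With optimally tuned constant parameters, its exponent of $\kappa$ jumps from $3/2$ to $2$ as $1-\beta_2$ crosses a threshold of order $\epsilon^2/(\kappa\sigma^2)$, where $\sigma^2$ is the noise variance. In particular, for every fixed $\beta_2<1$ the dimension-free cost of a small stabilizer is exactly quadratic. The upper bounds for Adam also extend to unbounded gradients with finite noise variance.

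## 1. Introduction

Adam (Kingma and Ba, 2015), AMSGrad (Reddi et al., 2018), AdaFom (Chen et al., 2019) and AdaBound (Luo et al., 2019) differ only in how they rescale a moving average of stochastic gradients $\hat g_t=\mathcal O_F(x_t)$. Following Guo et al. (2021), we treat them together:

$$
\begin{aligned}
v_{t+1}&=(1-\beta_t)v_t+\beta_t\hat g_t,\qquad u_{t+1}=h_t(\hat g_0,\dots,\hat g_t),\\
x_{t+1}&=x_t-\eta_tS_tv_{t+1},\qquad S_t=\operatorname{diag}\big(1/(\sqrt{u_{t+1}}+G_0)\big).
\end{aligned}\tag{1}
$$

The usual $\beta_1$ is $1-\beta_t$. For an $L$-smooth objective with initial gap $\Delta$ and noise variance $\sigma^2$, write

$$\mathcal T=L\Delta\sigma^2/\epsilon^4 .$$

Guo et al. showed that (1) converges for any maps $h_t$ that keep the entries of $S_t$ in $[c_l,c_u]$. Their parameters give the leading term $\kappa^{5/2}\mathcal T$. The factor $\mathcal T$ is unavoidable (Arjevani et al., 2023), which leaves the power of $\kappa$. For Adam with gradient entries bounded by $G$ we have $\kappa=1+G/G_0$, and the default stabilizer is $G_0=10^{-8}$.

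Later work has weakened the assumptions. The closest result is that of Li et al. (2023), who allow any $\beta_2$, generalized smoothness and unbounded gradients, with bounded or sub-Gaussian noise. They single out the dependence on the stabilizer as a limitation. Their discussion describes it as quadratic, but the constraints $\beta=O(G_0)$ and $\eta=O(G_0^{3/2}\beta)$ in their Theorem 4.1 again give $G_0^{-5/2}$. Défossez et al. (2022) and Wang et al. (2023) avoid polynomial dependence on $G_0$, at the price of polynomial dependence on the dimension and $\beta_2\to1$.

On the negative side, Reddi et al. (2018) and Zhang et al. (2022) exhibit parameters for which Adam diverges, and the latter find a transition to convergence as $\beta_2$ grows. Kim (2026) shows that a long second-moment memory can slow progress. These results do not determine the complexity that remains after $\eta$ and $\beta_1$ have been tuned.

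We determine this complexity up to universal constants (Table 1). The upper bounds come from measuring the momentum in the norm defined by $S_t$. For the lower bounds, we show that Adam can be made to simulate a heavy-ball method with two different step sizes. If its second-moment memory is short, it can also be made to climb a fixed objective using exact gradients.

**Table 1.** Leading terms of dimension-free complexity bounds.

| Method | Reference | Upper bound | Lower bound |
|---|---|---|---|
| Whole family | Guo et al. (2021); Arjevani et al. (2023) | $\kappa^{5/2}\mathcal T$ | $\mathcal T$ |
| Adam, any $\beta_2$ | Li et al. (2023) | $\kappa^{5/2}\mathcal T$ | – |
| Whole family, best deterministic schedule | Theorems 1, 3 | $\kappa^2\mathcal T$ | $\kappa^2\mathcal T$ |
| Adam, $1-\beta_2$ above the threshold | Theorems 1, 2 | $\kappa^2\mathcal T$ | $\kappa^2\mathcal T$ |
| Adam below the threshold; AMSGrad | Theorems 1, 2 | $\kappa^{3/2}\mathcal T$ | $\kappa^{3/2}\mathcal T$ |

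## 2. Notations and Preliminaries

**Notations and Definitions.** The norm $\|\cdot\|$ is Euclidean, and squares and roots of vectors are taken entrywise. We put $g_t=\nabla F(x_t)$, $\xi_t=\hat g_t-g_t$ and $e_t=v_{t+1}-g_t$. The letter $C$ denotes a universal constant that may change between occurrences. We often use the fact that an $L$-smooth function satisfies $\|\nabla F\|^2\le2L(F-\inf F)$.

We start from $v_0=0$. Except in Theorem 3, $\eta_t=\eta>0$ and $\beta_t=\beta\in(0,1]$ are constant. By *Adam* we mean (1) with $G_0>0$ and

$$u_{t+1}=(1-\theta_t)u_t+\theta_t\hat g_t^2,\qquad\theta_0=1,\tag{2}$$

where the $\theta_t\in[0,1]$ are deterministic. A constant $\beta_2=1-\theta$ corresponds to $\theta_t=\theta$ for $t\ge1$. The bias-corrected second moment corresponds to $\theta_t=\theta/(1-(1-\theta)^{t+1})\ge\theta$, and AdaFom to $\theta_t=1/(t+1)$. AMSGrad uses the running maximum of (2). All these rules satisfy

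$$\min_{s\le t}\hat g_{s,i}^2\le u_{t+1,i}\le\max_{s\le t}\hat g_{s,i}^2\quad\text{for every coordinate } i.\tag{3}$$

We use the following form of the variance recursion of Wang et al. (2017).

**Lemma 1.** If $F$ is $L$-smooth and the oracle is unbiased, then for $t\ge1$,

$$\mathbb E\|e_t\|^2\le(1-\beta)\mathbb E\|e_{t-1}\|^2+\beta^2\mathbb E\|\xi_t\|^2+\frac{L^2}{\beta}\mathbb E\|x_t-x_{t-1}\|^2 .$$

Indeed, $e_t=(1-\beta)(e_{t-1}+g_{t-1}-g_t)+\beta\xi_t$. The last term is conditionally centered, and convexity of $\|\cdot\|^2$ bounds the first.

## 3. A Sharp Analysis of Adam with a Large Momentum Parameter

We consider $\min_{x\in\mathbb R^d}F(x)$ under the two assumptions of Guo et al.

**Assumption 1.** $F$ is $L$-smooth and $F(x_0)-\inf F\le\Delta$. Each oracle call uses fresh randomness, is unbiased, and satisfies $\mathbb E\|\mathcal O_F(x)-\nabla F(x)\|^2\le\sigma^2(1+c\|\nabla F(x)\|^2)$ for some $c\ge0$.

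**Assumption 2.** Along the run, $c_lI\preceq S_t\preceq c_uI$ with $c_l>0$.

We write $\kappa=c_u/c_l$ and $\gamma=\eta c_u$. The faster rate needs one more condition.

**Assumption 3.** $S_t\preceq(1+\beta)S_{t-1}$ for $t\ge1$.

**Remark.** The matrix $S_t$ may depend on the current sample, and Assumption 3 allows it to drop abruptly. AMSGrad always satisfies Assumption 3. Adam satisfies it if $\theta_t\le\beta/2$ for $t\ge1$, because then $u_{t+1}\ge(1-\beta/2)u_t\ge(1+\beta)^{-2}u_t$.

Set $H_t=S_t/c_u$ and $\|z\|_t^2=z^\top H_tz$. For a horizon $T$, define

$$P=\sum_{t<T}\mathbb E\|v_{t+1}\|_t^2,\qquad V=\sum_{t<T}\mathbb E\|\xi_t\|^2,\qquad R=\frac\Delta\gamma+\beta V.$$

The key lemma does not involve $c_l$.

**Lemma 2.** Let Assumption 1 hold and $0\prec S_t\preceq c_uI$. Suppose that either (a) $L\gamma\le\beta/2$, or (b) $L\gamma\le1/2$ and Assumption 3 holds. Then

$$\frac{\mathbb E[F(x_T)-\inf F]}{\gamma}+\frac P8\le2R.$$

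Part (b) uses an energy of the kind that Barakat and Bianchi (2019) employ for slowly growing step sizes.

**Theorem 1 (upper bounds).** Let Assumptions 1 and 2 hold, and let

$$\beta\le\frac{\epsilon^2}{84\kappa\sigma^2(1+c\epsilon^2)},\qquad T\ge\frac{84\kappa\Delta}{\gamma\epsilon^2}.$$

Suppose that one of the following holds:

- (a) $\gamma\le\beta/(2L)$;
- (b) Assumption 3 holds and $\gamma\le\min\{1,\sqrt\kappa\,\beta\}/(2L)$.

Then

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le\epsilon^2,\qquad\frac1T\sum_{t<T}\mathbb E\|e_t\|^2\le\frac{\epsilon^2}8 .$$

In case (a), the second bound improves to $\epsilon^2/(8\kappa)$.

**Remark.** The largest admissible parameters give

$$T=O\Big(\frac{\kappa L\Delta}{\epsilon^2}+\kappa^{q}(1+c\epsilon^2)\mathcal T\Big),\qquad q=2\text{ in (a)},\quad q=\tfrac32\text{ in (b)}.$$

The proof also covers non-diagonal symmetric $S_t$.

For Adam, Assumption 2 can be dropped if we measure the expected gradient norm.

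**Corollary 1.** Let Assumption 1 hold with $c=0$, and run Adam. Put $c_u=1/G_0$ and $\kappa=1+\sqrt{\sigma^2+8L\Delta}/G_0$. Take $\beta$ as in Theorem 1, assume (a) or (b), and let $T=\lceil84\kappa\Delta/(\gamma\epsilon^2)\rceil$. Then $\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|\le\epsilon$.

The next theorem shows that both exponents are exact for the usual second-moment rules. Below, $c_0>0$ is a small universal constant and $C_0$ is a large one.

**Theorem 2 (lower bounds for Adam).** Let $G_0>0$, $0<G\le\sigma$ and $\kappa=1+G/G_0$. Assume $\epsilon\le c_0G$ and $\epsilon^2\le c_0L\Delta$. Fix any $\eta>0$ and $\beta\in(0,1]$, and suppose that one of the following holds:

- (a) the second-moment rule satisfies (3), and $T\le c_0\kappa^{3/2}\mathcal T$;
- (b) the rule is (2) with $\theta_t\ge\theta\ge C_0\epsilon^2/(\kappa\sigma^2)$ for all $t$, $\ \sqrt\kappa\,(G_0^2+\epsilon^2)\le c_0L\Delta$, and $T\le c_0\kappa^2\mathcal T$.

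Then there is a problem satisfying Assumption 1 with $c=0$ on which, with probability one,

$$\|\hat g_t\|_\infty\le G\quad\text{and}\quad\|\nabla F(x_t)\|>\epsilon\qquad\text{for all }t\le T.$$

In particular, the run satisfies Assumption 2 with $c_u=1/G_0$ and $c_l=1/(G_0+G)$.

**Remark (the threshold).** Take problem parameters for which both parts of Theorem 2 apply. By Theorems 1 and 2, the worst-case complexity of Adam with constant $\beta_2$ and the best constant $(\eta,\beta)$ is

$$
\Theta(\kappa^{3/2}\mathcal T)\ \text{ if }\ 1-\beta_2\le\frac{\epsilon^2}{168\kappa\sigma^2},
\qquad
\Theta(\kappa^2\mathcal T)\ \text{ if }\ 1-\beta_2\ge\frac{C_0\epsilon^2}{\kappa\sigma^2}.
$$

Changing $1-\beta_2$ by a constant factor therefore changes the complexity by a factor of order $\sqrt\kappa$. Every fixed $\beta_2<1$ lies in the second regime for small $\epsilon$. AMSGrad has complexity $\Theta(\kappa^{3/2}\mathcal T)$ for every $\beta_2$.

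Finally, time-varying parameters cannot improve Theorem 1(a) under Assumptions 1 and 2 alone.

**Theorem 3 (all schedules).** Let $\kappa=c_u/c_l\ge128$, $\epsilon^2\le c_0L\Delta$ and $T\le c_0\kappa^2\mathcal T$. Fix any deterministic $\eta_t>0$ and $\beta_t\in(0,1]$. There are a problem satisfying Assumption 1 with $c=0$, and deterministic diagonal matrices $S_t$ with diagonal entries in $\{c_l,c_u\}$, such that $\|\nabla F(x_t)\|>\epsilon$ for all $t\le T$ with probability one.

**Remark.** This covers increasing momentum, bias correction of the first moment, and the initialization $v_1=\hat g_0$. Since no iterate is $\epsilon$-stationary in Theorems 2 and 3, the lower bounds apply to every rule for selecting an output iterate.

## 4. Conclusion & Discussion

Allowing an arbitrary bounded adaptive factor costs exactly $\kappa^2$, and Adam with a fixed $\beta_2$ already incurs this cost. A sufficiently long second-moment memory, or the maximum used in AMSGrad, lowers it to exactly $\kappa^{3/2}$.

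The hard problems are high-dimensional, so they are consistent with bounds that trade the stabilizer for the dimension. We have not located the threshold within its constant-factor window. Theorem 2 treats constant parameters, while Theorem 3 chooses the matrices $S_t$ adversarially. Whether a time-varying schedule helps the particular rule (2) remains open.

# Appendix

## A. Proof of Lemma 2

All second moments are finite, by induction on $t$. Since $H_t^2\preceq H_t$, we have $\|x_{t+1}-x_t\|^2\le\gamma^2\|v_{t+1}\|_t^2$. Also $\mathbb E\|e_0\|^2\le2L\Delta+\beta^2\mathbb E\|\xi_0\|^2$. Summing Lemma 1 gives

$$D:=\sum_{t<T}\mathbb E\|e_t\|^2\le\frac{2L\Delta}\beta+\beta V+\Big(\frac{L\gamma}\beta\Big)^2P.\tag{4}$$

Let $Q=\sum_{t<T}\mathbb E\langle g_t,H_tv_{t+1}\rangle$. Smoothness and $L\gamma\le1/2$ give

$$\mathbb E[F(x_T)-\inf F]/\gamma+Q\le\Delta/\gamma+P/4 .$$

It therefore suffices to prove $Q\ge3P/8-R$.

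In case (a), (4) gives $D\le R+P/4$. Moreover $2\langle g_t,H_tv_{t+1}\rangle\ge\|v_{t+1}\|_t^2-\|e_t\|^2$. Hence $Q\ge(P-D)/2\ge3P/8-R/2$.

In case (b), put $w_t=v_{t+1}-\beta g_t=(1-\beta)v_t+\beta\xi_t$. Then

$$2\beta\langle g_t,H_tv_{t+1}\rangle\ge\|v_{t+1}\|_t^2-\|w_t\|_t^2 .$$

For $t\ge1$, Assumption 3 gives $\|w_t\|_t^2\le(1+\beta)\|w_t\|_{t-1}^2$. The matrix $H_{t-1}$ is determined before $\xi_t$ is drawn, so the cross term has mean zero and

$$\mathbb E\|w_t\|_t^2\le(1-\beta)\mathbb E\|v_t\|_{t-1}^2+2\beta^2\mathbb E\|\xi_t\|^2 .$$

For $t=0$ we have $\|w_0\|_0^2\le\beta^2\|\xi_0\|^2$. Summing yields $2\beta Q\ge\beta P-2\beta^2V$, so $Q\ge P/2-R$. ∎

## B. Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Lemma 2 gives $P\le16R$. In both cases $L\gamma\le\sqrt\kappa\,\beta/2$, so (4) gives $D\le5\kappa R$. In case (a) it gives $D\le5R$. Thus

$$2\kappa P+2D\le42\kappa R.\tag{5}$$

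Let $A=\frac1T\sum_{t<T}\mathbb E\|g_t\|^2$. We have $\|g_t\|^2\le2\kappa\|v_{t+1}\|_t^2+2\|e_t\|^2$ and $V\le\sigma^2T(1+cA)$. Therefore

$$A\le\frac{42\kappa R}T\le\frac{\epsilon^2}2+\frac{\epsilon^2}2\cdot\frac{1+cA}{1+c\epsilon^2}.$$

If $A>\epsilon^2$, the right side is at most $\epsilon^2/2+A/2<A$, a contradiction. Hence $A\le\epsilon^2$ and $42\kappa R/T\le\epsilon^2$. The bounds on $D/T$ follow. ∎

**Corollary 1.** For $t<T$ we have $\beta\sigma^2t\le\Delta/\gamma$. Lemma 2 with horizon $t$ gives $\mathbb E[F(x_t)-\inf F]\le4\Delta$, so $\mathbb E\|\hat g_t\|^2\le\sigma^2+8L\Delta$. By (2), $\mathbb E\|u_{t+1}\|_1$ obeys the same bound.

Thus $\kappa_t=1+\|u_{t+1}\|_\infty^{1/2}/G_0$ satisfies $\mathbb E\kappa_t\le\kappa$ and $\|v_{t+1}\|^2\le\kappa_t\|v_{t+1}\|_t^2$. The derivation of (5) did not use $c_l$. By Cauchy–Schwarz,

$$\frac1T\sum_{t<T}\mathbb E\|g_t\|\le\sqrt{\kappa P/T}+\sqrt{D/T}\le\sqrt{42\kappa R/T}\le\epsilon.\qquad∎$$

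## C. Proof of Theorem 2

Put $\lambda=L/40$, $\gamma=\eta/G_0$, $\alpha=\lambda\gamma$ and $a=2\epsilon$. All runs start at the origin. We call the negative of an oracle answer a *force*, and $m_t=-v_t$ the *momentum*.

For an $L$-smooth function $\Phi$, write

$$\underline\Phi=\Phi-\|\nabla\Phi\|^2/(2L).$$

This quantity is additive over separable sums, and it is nonnegative when $\Phi\ge0$.

### C.1 Interpolation

We prescribe a trajectory and then fit a function to it, as in Drori and Shamir (2020) and Goujaud et al. (2023). The envelope formula below is due to Azagra et al. (2018).

**Lemma 3.** Consider finitely many triples $(z_i,g_i,f_i)$ of points, gradients and values. Suppose that one of the following holds.

- (i) They are sampled from an $L$-smooth function.
- (ii) They form a sequence whose steps $d_t=z_{t+1}-z_t$ satisfy, for some unit vector $e$,

$$\langle e,d_t\rangle\ge\tfrac12\|d_t\|>0,\qquad\|g_{t+1}-g_t\|\le\lambda\|d_t\|,\qquad|f_{t+1}-f_t-\langle g_{t+1},d_t\rangle|\le\lambda\|d_t\|^2.$$

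Then some $L$-smooth $\Phi$ satisfies $\Phi(z_i)=f_i$, $\nabla\Phi(z_i)=g_i$ and $\inf\Phi\ge\min_i\{f_i-\|g_i\|^2/(2L)\}$.

*Proof.* Let $\ell_i(z)=f_i+\langle g_i,z-z_i\rangle$ and $U_i^\pm=\ell_i\pm\frac L2\|\cdot-z_i\|^2$. We claim that $U_i^-\le U_j^+$ for all $i,j$. In case (i), the given function lies between them.

In case (ii), let $\Lambda$ be the length of the path between $z_i$ and $z_j$, and let $r=\|z-z_i\|+\|z-z_j\|$. Then $\Lambda\le2r$. Summing along the path gives $\|g_i-g_j\|\le\lambda\Lambda$ and $|\ell_i(z_j)-f_j|\le2\lambda\Lambda^2$. Hence

$$\ell_i(z)-\ell_j(z)\le2\lambda\Lambda^2+\lambda\Lambda r\le10\lambda r^2\le\tfrac L2\big(\|z-z_i\|^2+\|z-z_j\|^2\big),$$

which proves the claim.

Let $\Psi$ be the convex envelope of $\min_jU_j^++\frac L2\|\cdot\|^2$. Its conjugate is a maximum of quadratics with Hessian $I/(2L)$, so $\Psi$ is convex and $2L$-smooth. Thus $\Phi=\Psi-\frac L2\|\cdot\|^2$ is $L$-smooth.

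Each $U_i^-+\frac L2\|\cdot\|^2$ is an affine minorant of the function being convexified. Hence $U_i^-\le\Phi\le U_i^+$, which gives the values and gradients at $z_i$. The function $\min_j\inf U_j^++\frac L2\|\cdot\|^2$ is a convex minorant too, which gives the lower bound. ∎

### C.2 Simulating a heavy-ball method with two step sizes

Let $r=G/4$, $\omega=G_0/(G_0+r)$ and $\bar\kappa=2/(\omega(1+\omega))$. Then $\max\{1,\kappa/4\}\le\bar\kappa\le2\kappa$. For $z=(X,Y)\in\mathbb R^2\times\mathbb R^k$, consider

$$m_{t+1}=(1-\beta)m_t-\beta(\nabla\Phi(z_t)+s_t\zeta_t),\qquad z_{t+1}=z_t+\gamma Hm_{t+1},\tag{6}$$

where $H=\operatorname{diag}(\bar\kappa^{-1}I_2,I_k)$ and $z_0=m_0=0$. The $s_t$ are signs. The $\zeta_t$ are fixed vectors with zero $X$-part and norm at most $\sigma/2$. A *node of time $t$* is any value that $z_t$ can take, for $t\le T$.

**Lemma 4.** Let $\Phi$ be $L$-smooth with $\Phi(0)=0$. Suppose that nodes of different times are distinct, and that at every node

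$$\|\nabla_X\Phi\|\le a\le\|\nabla\Phi\|,\qquad\underline\Phi\ge-\Delta .$$

Then the conclusion of Theorem 2 holds for every rule satisfying (3).

*Proof.* By Lemma 3(i), we may assume $\inf\Phi\ge-\Delta$ without changing the nodes or the gradients there.

*The objective.* The variable $x$ consists of two coordinates $x'\in\mathbb R^2$ and $2+k$ blocks of $N$ coordinates each. The *aggregate* of a block is its sum divided by $\sqrt N$. Denote the aggregates by $(x'',Y)\in\mathbb R^2\times\mathbb R^k$, and set

$$z(x)=\big((x'+\omega x'')/\sqrt2,\ Y\big),\qquad F(x)=\Phi(z(x)).$$

The linear map $z(\cdot)$ has orthogonal rows with norms in $[1/\sqrt2,1]$. So $F$ is $L$-smooth, has gap at most $\Delta$, and satisfies $\|\nabla F\|\ge\|\nabla\Phi\|/\sqrt2$.

*The oracle.* Let $b=\nabla_X\Phi(z(x))/\sqrt2$. If $\|b\|_\infty>r$, return the exact gradient. Otherwise draw $\hat b\in\{-r,r\}^2$ with mean $b$, and draw a uniform sign $s$. Let $\tau$ be the time of the node nearest to $z(x)$, with ties broken by the smallest time. Return

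$$\hat b\ \text{ on }x',\qquad\omega b+b-\hat b\ \text{ on }x'',\qquad\nabla_Y\Phi+s(\zeta_\tau)_Y\ \text{ on }Y.$$

Here a value $h$ on an aggregate means $h/\sqrt N$ on each coordinate of its block. This oracle is unbiased and has variance at most $4r^2+\sigma^2/4\le\sigma^2$.

*The run.* Fix the outcomes $(\hat b_t,s_t)_{t\le T}$. We show by induction that $z(x_t)\to z_t$ as $N\to\infty$. Suppose this holds up to time $t$. For large $N$ we then have $\tau=t$ and $\|b\|_\infty<r$, because $\epsilon\le c_0G$.

By (3), the coordinates of $x'$ have $u=r^2$, so their step size is exactly $\gamma\omega$. The answers on block coordinates are $O(N^{-1/2})$, so their step sizes tend uniformly to $\gamma$. In the limit, $X$ therefore moves by $-\gamma$ times the moving average of

$$\frac{\omega\hat b+\omega(\omega b+b-\hat b)}{\sqrt2}=\frac{\nabla_X\Phi}{\bar\kappa}.$$

The noise $\hat b$ cancels, and the limiting update of $(X,Y)$ is (6). This completes the induction.

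There are finitely many outcome sequences, so one $N$ gives $\|\hat g_t\|_\infty\le G$ and $\|\nabla F(x_t)\|>\epsilon$ for all of them. ∎

### C.3 A noiseless path that descends slowly

Define

$$\mu=\min\{\alpha/\bar\kappa,\ \beta/\sqrt{\bar\kappa}\}.$$

**Lemma 5.** For every $T$ there is an $L$-smooth $\Phi_1(X,y)$ on $\mathbb R^2\times\mathbb R$ with $\Phi_1(0)=0$ and the following property. The iterates of (6) with $\zeta_t=0$ are distinct for $t\le T$ and satisfy

$$\|\nabla_X\Phi_1(z_t)\|\le a\le\|\nabla\Phi_1(z_t)\|,\qquad\underline{\Phi_1}(z_t)\ge-C_1\frac{\epsilon^2}\lambda(1+\mu t),$$

where $C_1$ is universal.

*Proof.* **Case 1: $\alpha\le96\sqrt{\bar\kappa}\beta$.** Take $\Phi_1=-aX_1$. Each step lowers it by at most $\gamma a^2/\bar\kappa\le96\mu a^2/\lambda$.

**Case 2: $\alpha\beta\ge1$.** Prescribe the constant force $a$ in the direction $y$, and the values $f_t=0$. Each step has length at least $\gamma\beta a\ge a/\lambda$, so Lemma 3(ii) applies.

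**Case 3: $\alpha>96\sqrt{\bar\kappa}\beta$ and $\alpha\beta<1$.** Now $\mu=\beta/\sqrt{\bar\kappa}$. We rotate the force on $X$ as $y$ advances, so that the moving average nearly cancels it. Put

$$J=\Big\lceil\big(6\sqrt{\bar\kappa}/(\alpha\beta)\big)^{1/2}\Big\rceil,\qquad\nu=6\beta aJ/\sqrt{\bar\kappa}.$$

Then $6\sqrt{\bar\kappa}\le\alpha\beta J^2\le24\sqrt{\bar\kappa}$ and $\beta J\le1/2$. Identify $\mathbb R^2$ with $\mathbb C$ and prescribe the force $\phi_t=(p_t,q_t)$, where

$$p_t=a\,e^{\mathrm i\pi(t-J)_+/J},\qquad q_t=\nu+\frac\nu{\beta J}\Big(1-\frac{t^2}{J^2}\Big)_+ .$$

We have $a\le\|\phi_t\|\le13a$. The resulting momenta satisfy

$$\frac{\nu\min\{t,J\}}{3J}\le m_t^y\le2\nu,\qquad|m_t^X|\le2\beta a\min\{t,J\}\le\sqrt{\bar\kappa}\,m_t^y.\tag{7}$$

For $t\le J$, the lower bound on $m_t^y$ follows from $(1-\beta)^J\ge1/2$ and $\sum_{s<t}(1-s^2/J^2)\ge2t/3$. It persists afterwards because $q_t=\nu$. Each of the two terms of $q_t$ contributes at most $\nu$ to the upper bound.

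The sum of $p_s$ over any interval has modulus at most $aJ+a/\sin(\pi/(2J))\le2aJ$. Summation by parts gives $|m_t^X|\le2\beta aJ$, and $|m_t^X|\le\beta at$ is immediate. This proves (7).

By (7), the $y$-component of $d_t=\gamma Hm_{t+1}$ is at least $\|d_t\|/2>0$. For $t<J$ only $q_t$ changes, and

$$|q_{t+1}-q_t|=\frac{\nu(2t+1)}{\beta J^3}\le\frac{6m^y_{t+1}}{\beta J^2}\le\alpha m_{t+1}^y .$$

For $t\ge J$ only $p_t$ changes, and $|p_{t+1}-p_t|\le\pi a/J\le\alpha\nu/3\le\alpha m_{t+1}^y$. In both ranges, $\|\phi_{t+1}-\phi_t\|\le\lambda\|d_t\|$.

Set $f_0=0$ and $f_t=f_{t-1}-\langle\phi_t,d_{t-1}\rangle$. Lemma 3(ii), with gradients $-\phi_t$, provides $\Phi_1$. To bound its values, let $K_t=\gamma\langle m_t,Hm_t\rangle$. By (7), $K_t\le8\gamma\nu^2\le C\mu a^2/\lambda$. Since $\phi_t=m_t+(m_{t+1}-m_t)/\beta$,

$$f_{t-1}-f_t=\gamma\langle\phi_t,Hm_t\rangle\le K_t+\frac{K_{t+1}-K_t}{2\beta}.$$

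Summing and using $\mu\le\beta$ gives $f_t\ge-C(a^2/\lambda)(1+\mu t)$. Together with $\|\phi_t\|\le13a$, this proves the bound on $\underline{\Phi_1}$. ∎

### C.4 Raising the objective with noise

Drori and Shamir (2020) raise the objective for SGD by placing each noise vector in a fresh coordinate. The next lemma adapts this device to momentum.

**Lemma 6.** There is an even $L$-smooth $\psi\ge0$ with $\psi(0)=0$ and the following property. Let a $Y$-coordinate of (6), with objective $\psi$, rest at $0$ until it receives a single noise value $\pm\sigma/2$. After any $j\ge1/\beta$ steps, it satisfies

$$\psi'(y_j)=0,\qquad\psi(y_j)=\frac{\sigma^2\alpha\min\{\alpha,\beta\}}{128\lambda}.$$

*Proof.* Put $\ell=\gamma\sigma/8$ and $b=\min\{\alpha,\beta\}\sigma/8$. On $[0,\infty)$, let $\psi'$ be the symmetric tent of height $b$ supported on $[0,\ell]$. Its slope is $2b/\ell\le2\lambda$.

By symmetry, assume that the noise pushes in the positive direction. A force $p$ at time $k<j$ contributes $\gamma p(1-(1-\beta)^{j-k})$ to $y_j$. For $j\ge1/\beta$, the noise thus contributes at least $\gamma\sigma/4$.

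Assume inductively that $y_k\ge\ell$ for $1/\beta\le k<j$. Then before time $j$, the derivative $\psi'(y_k)$ is nonzero only for $1\le k<1/\beta$. Hence $y_j\ge\gamma\sigma/4-\gamma b/\beta\ge\ell$, and $\psi(y_j)=b\ell/2$. ∎

### C.5 Climbing with a short second-moment memory

Reddi et al. (2018) exploit the fact that Adam discounts rare large gradients. We lay out such a gradient sequence along a single smooth objective.

**Lemma 7.** Run Adam with exact gradients, $\theta_t\ge\theta$ and $\beta\le10^{-8}\min\{\alpha,\theta\}$. For every $T$ there is an $L$-smooth function on $\mathbb R^2$ with gap at most $CG_0^2(1+\alpha\beta/\theta^2)/L$ such that $G_0\le\|g_t\|_\infty\le27G_0$ for all $t\le T$.

*Proof.* Let $n=\lceil\max\{40/\theta,(\alpha\beta)^{-1/2}\}\rceil$. Then $\beta n\le1/5000$.

For $\tau\in\{200,202\}$, define a continuous piecewise linear profile $\varphi$. It equals $27$ on $[0,\tau-1]$ and falls to $-1$ at $\tau$. It then repeats a cycle of length $14$: it stays at $-1$ for $12$ units, rises to $27$ in one unit, and returns to $-1$ in one unit.

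In one dimension, prescribe the force $p_t=G_0\varphi(t/n)$. Its average over the $14n$ steps of a cycle is exactly $G_0$.

*The denominator follows the force.* Write $u_{t+1}=\sum_sw_sp_s^2$ as a convex combination. Lags of at least $k$ have total weight at most $(1-\theta)^k$, so $\sum_sw_s(t-s)^2\le2/\theta^2$. Minkowski's inequality gives

$$\big|\sqrt{u_{t+1}}-|p_t|\big|\le28\sqrt2\,G_0/(n\theta)\le G_0 .$$

Thus

$$|p_t|\le G_0+\sqrt{u_{t+1}}\le|p_t|+2G_0.\tag{8}$$

*The momentum stays positive.* It changes by at most $54\beta G_0$ per step, hence by at most $W=756\beta nG_0$ within a cycle. At time $(\tau-1)n$ it is at least $\frac{27}2\cdot199\,\beta nG_0$. So it is at least $3W$ from then until the first cycle begins.

Suppose a cycle begins with momentum $M\ge3W$. If $M\ge4W$, it ends with momentum at least $3W$. Otherwise $m_t\le5W\le G_0$ throughout the cycle, and the total change $\beta\sum(p_t-m_t)$ is nonnegative. Every cycle therefore begins with some $M\ge3W$, and $m_t\in[2M/3,4M/3]$ during it.

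*The objective does not fall over a cycle.* Let $d_t=\eta m_{t+1}/(G_0+\sqrt{u_{t+1}})>0$, $f_0=0$ and $f_{t+1}=f_t-p_td_t$. By (8), $p_td_t\le\eta m_{t+1}$ always, and $p_td_t\le-\eta m_{t+1}/3$ when $p_t=-G_0$.

The first $12n$ steps of a cycle therefore raise $f_t$ by at least $\frac83\eta Mn$. The last $2n$ steps lower it by at most $\frac83\eta Mn$. So $f_t$ never drops below its value at the start of the current cycle. Accounting for the initial phase gives

$$f_t\ge-\eta\sum_{s<\tau n}m_{s+1}\ge-C\gamma\beta n^2G_0^2\ge-C\frac{G_0^2}L\Big(1+\frac{\alpha\beta}{\theta^2}\Big).$$

*Interpolation.* Whenever the force changes, we have $m_{t+1}\ge2W$. Then (8) gives

$$\lambda d_t\ge2\alpha W/29\ge52\alpha\beta nG_0\ge28G_0/n\ge|p_{t+1}-p_t|.$$

This verifies both remaining conditions of Lemma 3(ii), with gradients $-p_t$.

Finally, use $\tau=200$ in the first coordinate and $\tau=202$ in the second, and add the two functions. The open intervals on which the two profiles vary are disjoint. At every time, one of the two forces thus has magnitude at least $G_0$. ∎

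### C.6 Completing the proof

Take

$$\Phi=\Phi_1(X,y)+\sum_{i=0}^T\psi(y^{(i)}),$$

and let $\zeta_t$ be $\sigma/2$ times the unit vector of $y^{(t)}$. By Lemmas 5 and 6 and $\underline\psi\ge0$, every node of time $t$ satisfies

$$\underline\Phi\ge-C_1\frac{\epsilon^2}\lambda(1+\mu t)+\Big(t-\frac1\beta\Big)_+\frac{\sigma^2\alpha\min\{\alpha,\beta\}}{128\lambda}.\tag{9}$$

Lemma 4 proves the theorem whenever the right side is at least $-\Delta$ for all $t\le T$. Its other hypotheses follow from Lemma 5.

Put $\rho=128C_1\epsilon^2/\sigma^2$. If $\alpha\min\{\alpha,\beta\}\ge\rho\mu$, then, since $\mu\le\beta$, the right side of (9) is at least $-2C_1\epsilon^2/\lambda\ge-\Delta$ for every $t$. So we may assume

$$\alpha\min\{\alpha,\beta\}<\rho\mu.\tag{10}$$

Since $\mu\le\alpha/\bar\kappa$, this gives $\min\{\alpha,\beta\}<\beta_*:=\rho/\bar\kappa$. Consequently

$$\mu\le\min\{\alpha,\beta\}/\sqrt{\bar\kappa}<\rho\,\bar\kappa^{-3/2}.$$

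For $T\le c_0\kappa^{3/2}\mathcal T$, the first term of (9) is then at least $-\Delta$. This proves (a).

For (b), suppose first that $\kappa<28$ or $\alpha\le10^8\beta_*$. Then $\mu\le C\rho/\kappa^2$, and the same argument covers $T\le c_0\kappa^2\mathcal T$.

Otherwise $\kappa\ge28$, $\alpha>10^8\beta_*$ and $\beta<\beta_*$. For large $C_0$ we also have $\theta\ge10^8\beta_*$, so Lemma 7 applies. Using $\mu\le\beta/\sqrt{\bar\kappa}$ in (10) gives $\alpha<\sqrt{\bar\kappa}\,\beta_*$. Hence $\alpha\beta/\theta^2\le\sqrt{\bar\kappa}$.

Take the separable sum of $\lfloor\epsilon^2/G_0^2\rfloor+1$ copies of the function in Lemma 7. Its gap is at most $C\sqrt\kappa\,(G_0^2+\epsilon^2)/L\le\Delta$. Along the run, $\|g_t\|>\epsilon$ and $\|g_t\|_\infty\le27G_0\le G$. This proves (b). ∎

## D. Proof of Theorem 3

Put $\gamma_t=\eta_tc_u$, and keep the terminology of Appendix C. Let $B_t=1-\prod_{s\le t}(1-\beta_s)$. Replacing $(v_{t+1},\beta_t,\gamma_t)$ by $(v_{t+1}/B_t,\beta_t/B_t,\gamma_tB_t)$ leaves the iterates unchanged. We may thus assume $\beta_0=1$, so that each $m_{t+1}$ is a convex combination of forces.

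**Epochs.** Let $\delta=1/32$ and $t_0=0$. Let $t_{j+1}$ be the first $t>t_j$ with $\prod_{s=t_j+1}^t(1-\beta_s)<1-\delta$, or $\infty$ if there is none. Epoch $j$ consists of the steps $t_j\le t<\min\{t_{j+1},T\}$, and we keep only nonempty epochs.

Let $\Gamma_j$ be the sum of $\gamma_t$ over epoch $j$. Call the epoch *heavy* if $L\Gamma_j\ge32$ and *light* otherwise. Put $I_0=\{0\}$ and $I_j=\{t_{j-1}+1,\dots,t_j\}$, so that $\sum_j|I_j|\le T$. The definitions give two facts.

1. During epoch $j$, the momentum $m_{t+1}$ gives weight at least $1-\delta$ to $m_{t_j+1}$.
2. The momentum $m_{t_j+1}$ gives weight at least $\delta$ to the times in $I_j$, and at most $(1-\delta)^k$ to the times up to $t_{j-k}$.

We build a separable objective from two kinds of coordinates.

**Noiseless coordinates.** There are $128$ of these, indexed by $k\in\{0,\dots,127\}$. Each has slope $-\epsilon$ and step size $\gamma_t/\kappa$, with the following exception.

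In a heavy epoch $j\equiv k\pmod{128}$, coordinate $k$ has step size $\gamma_t$. If $x^*$ is its position at time $t_j$, we add to its slope a trapezoid of height $8\epsilon$, with sides of slope $\pm L$, supported on $[x^*,x^*+\epsilon\Gamma_j/2]$. The trapezoid fits because $L\Gamma_j\ge32$.

We claim that the momentum of coordinate $k$ lies in $[\epsilon/2,\epsilon]$ at all times $t\ge1$. As long as this holds, each trapezoid is crossed within its own epoch, and adding it does not affect earlier steps. The force then differs from $\epsilon$ only at times $t_j<t<t_{j+1}$ with $j\equiv k$, where it lies in $[-7\epsilon,\epsilon]$. By facts 1 and 2, these times have total weight at most $\delta+(1-\delta)^{127}\le1/16$. The next momentum is therefore at least $\epsilon-8\epsilon/16$, which proves the claim by induction.

At every time, at least $127$ of these coordinates have slope $-\epsilon$. The gradient norm thus exceeds $\epsilon$, while these coordinates contribute at most $C\epsilon^2$ to its square.

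Consider an initial part of a heavy epoch over which the $\gamma_t$ sum to $\Gamma$. The linear terms fall by at most $2\epsilon^2\Gamma$, because $\kappa\ge128$. The trapezoid adds at least $4\epsilon^2\Gamma-64\epsilon^2/L$. So the objective falls by at most $64\epsilon^2/L$ within a heavy epoch, and does not fall over the whole epoch.

In a light epoch, these coordinates lower the objective by at most $128\epsilon^2\Gamma_j/\kappa\le32\epsilon^2/L$.

**Noisy coordinates.** For a light epoch $j$ and $i\in I_j$, let $w_i$ be the weight of time $i$ in $m_{t_j+1}$. If $w_i>0$, introduce a coordinate with step size $\gamma_t$ that receives noise $\pm\sigma$ at time $i$ only. Let $y_i^*$ be its distance from the origin at time $t_j$ when no other force acts.

Its objective $\psi_i$ is even and vanishes at $0$. On $[0,\infty)$, the derivative $\psi_i'$ is the symmetric tent of height $w_i\sigma L\Gamma_j/32\le w_i\sigma$ supported on $[y_i^*,y_i^*+w_i\sigma\Gamma_j/2]$. Thus $\psi_i$ is nonnegative and $L$-smooth.

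By fact 1, the outward momentum during epoch $j$ is at least $(1-2\delta)w_i\sigma\ge w_i\sigma/2$. The coordinate crosses the tent within the epoch and never returns. From then on,

$$\underline{\psi_i}=L\Gamma_j^2w_i^2\sigma^2/128 .$$

Fact 2 gives $\sum_{i\in I_j}w_i^2\ge\delta^2/|I_j|$. The net decrease over a complete light epoch is therefore at most

$$\frac{128\epsilon^2\Gamma_j}\kappa-\frac{\delta^2L\sigma^2\Gamma_j^2}{128|I_j|}\le\frac{C|I_j|\epsilon^4}{\kappa^2L\sigma^2},$$

by maximizing over $\Gamma_j$.

**Conclusion.** Let $\Phi$ be the sum of all these one-dimensional objectives, normalized by $\Phi(0)=0$. At each of the finitely many points reachable by time $T$,

$$\underline\Phi\ge-\frac{C\epsilon^2}L-\frac{CT\epsilon^4}{\kappa^2L\sigma^2}\ge-\Delta .$$

Lemma 3(i) gives an $L$-smooth $F$ with the same values and gradients at these points, and with $\inf F\ge-\Delta$.

The noiseless coordinates increase strictly, so a reachable point determines its time. The oracle adds the noise assigned to that time, with a uniform sign, and is exact at all other points. It is unbiased and has variance at most $\sigma^2$. ∎
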